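# Optimization and Generalization of Gradient Descent for Shallow ReLU Networks of Width $\widetilde O(\gamma^{-5})$

Claude

*Autonomous unpublished manuscript*

## Abstract

On $n$ examples with NTK margin $\gamma$, gradient descent for a shallow ReLU network is known to reach the almost optimal risk $\widetilde O(1/(n\gamma^2))$ at width $\widetilde O(\gamma^{-8})$. We lower the exponent from $8$ to $5$, keeping the network, the initialization and the separability assumption. When training uses the exponential loss or a shifted logistic loss with step size $\eta$, width $\widetilde O(\gamma^{-5}+\sqrt\eta\,\gamma^{-11/2})$ gives logistic risk $\widetilde O(1/(n\gamma^2))$ at the last iterate, with high probability. When training uses the ordinary logistic loss, this width multiplied by $\epsilon^{-2}$ gives test error $\epsilon$. The proofs rest on a descent inequality, which shows that the errors caused by changes of activation largely cancel over time.

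**Keywords:** Shallow neural networks, Gradient descent, Overparameterization, Nonsmooth optimization, Generalization analysis

## 1 Introduction

A basic problem in the theory of neural networks is to determine how many neurons gradient descent needs in order to learn. For classification, it is usually studied on data that the neural tangent kernel (NTK) separates with a margin $\gamma$ (Jacot et al., 2018; Nitanda et al., 2019). Ji and Telgarsky (2020) proved that a shallow ReLU network then needs only width $\widetilde O(\gamma^{-8})$. Lei et al. (2026) obtained the risk bound $\widetilde O(1/(n\gamma^2))$ at that width. This rate is almost optimal (Shamir, 2021), so the width is the main quantity left to improve.

These analyses require the network to stay within a constant of its linearization, and this requirement produces the exponent $8$. The margin of the tangent features survives at the much smaller width $\gamma^{-5}$. To exploit this, one must show that large gradients make the loss decrease. The ReLU makes that difficult: a neuron may jump across an activation boundary at every step, and each jump may increase the loss. We therefore ask:

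*Does gradient descent still decrease the loss when the linearization is inaccurate? If so, can it attain the risk $\widetilde O(1/(n\gamma^2))$ well below width $\gamma^{-8}$?*

Our contributions are as follows.

1. We prove a descent inequality for discrete-time gradient descent on shallow ReLU networks. It allows arbitrary inputs on the sphere and arbitrary labels, and its constants do not depend on the dimension or on $n$.

2. For NTK-separable data and losses of exponential type, we obtain logistic risk $\widetilde O(1/(n\gamma^2))$ at width $\widetilde O(\gamma^{-5})$ if $\eta\lesssim\gamma$, and at width $\widetilde O(\gamma^{-11/2})$ for constant $\eta$. With a doubling step size, width $\widetilde O(\gamma^{-5})$ and $O(\gamma^{-3}\log n)$ iterations suffice.

3. For the ordinary logistic loss, we reach any fixed test error with width $\widetilde O(\gamma^{-5})$ and $\widetilde O(\gamma^{-2})$ examples. For this training loss we do not obtain the rate $1/n$ at the smaller width.

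Section 2 reviews earlier work and Section 3 fixes the setting. The results are stated in Section 4 and proved in Section 5. Section 6 concludes.

## 2 Related Work

### 2.1 Optimization

The exponent $8$ appears for shallow ReLU networks (Ji and Telgarsky, 2020; Lei et al., 2026) and for deep ones (Chen et al., 2021; Li et al., 2025). Smaller exponents are available in other models. Taheri and Thrampoulidis (2024) obtain $\gamma^{-4}$ for smooth activations. Munteanu et al. (2022) obtain $\gamma^{-2}$, with test error $\widetilde O(1/(\gamma^2\sqrt n))$, under a different scaling in which no activation changes during training. Telgarsky (2022) states width $\widetilde O(\gamma^{-2})$ for gradient flow and online SGD when both layers are trained, with a different initialization and margin. None of these three results covers the model studied here.

For subgradient flows, descent follows from a chain rule (Davis et al., 2020). For constant step sizes, Chzhen and Schechtman (2026) assemble descent inequalities along the strata of a semialgebraic function. Our induction over intersections of hyperplanes is in the same spirit, but we need constants that are independent of the arrangement.

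We also use three standard ideas: the perceptron argument (Novikoff, 1962; Ji and Telgarsky, 2020), counting activation changes through a Euclidean distance (Allen-Zhu et al., 2019), and bounding the distance travelled by the decrease of the loss (Oymak and Soltanolkotabi, 2019).

### 2.2 Generalization

Lei et al. (2026) derive fast rates by combining a Rademacher complexity estimate with the optimistic bound of Srebro et al. (2010). We follow this route. Their estimate has the right order only at width $\gamma^{-8}$, so we use one that is valid at every width. Bounds in terms of the distance from initialization were given by Daniely and Granot (2024) and Lei and Xie (2026), and our proof uses peeling as in the latter. The new part of the present paper is the optimization analysis.

## 3 Shallow ReLU Networks

Let $S=\{(\mathbf x_i,y_i)\}_{i=1}^n$, $n\ge2$, be an i.i.d. sample from a distribution on $\mathbb R^d\times\{\pm1\}$. With $\sigma(a)=\max\{a,0\}$ and $m$ even, the network is
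$$\Phi(\mathbf W;\mathbf x)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(\mathbf w_j^\top\mathbf x),\qquad \mathbf W=(\mathbf w_1,\dots,\mathbf w_m)\in\mathbb R^{md},$$
where the signs $a_j\in\{\pm1\}$ are fixed. The initialization is the symmetric one of Lei et al. (2026). For $j\le m/2$, the vectors $\mathbf w_{1,j}\sim N(0,I_d)$ are independent of each other and of $S$, and $\mathbf w_{1,j+m/2}=\mathbf w_{1,j}$, $a_{j+m/2}=-a_j$. Hence $\Phi(\mathbf W_1;\cdot)=0$.

We train on $F_S(\mathbf W)=\frac1n\sum_i\ell(y_i\Phi(\mathbf W;\mathbf x_i))$. For every training loss $\ell$, performance is measured by the logistic risk and the test error,
$$F(\mathbf W)=\mathbb E\log\big(1+e^{-y\Phi(\mathbf W;\mathbf x)}\big),\qquad \operatorname{err}(\mathbf W)=\Pr\big(y\Phi(\mathbf W;\mathbf x)\le0\big)\le F(\mathbf W)/\log2 .$$

**Assumption 1** *The loss is twice differentiable, with $\frac12\le\ell(0)\le1$, $\ell'<0$ and $0\le\ell''\le|\ell'|\le\ell$.*

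**Assumption 2** *All inputs have Euclidean norm $\|\mathbf x\|=1$.*

Assumption 1 holds for the logistic loss $\log(1+e^{-a})$ and the exponential loss $e^{-a}$. It also holds for the *shifted logistic loss* $n\log(1+e^{-a}/n)$, which is $n$ times the logistic loss at $a+\log n$. The assumption implies that $\log\ell$ and $\log|\ell'|$ are $1$-Lipschitz. Since $e^{|b|}-1-|b|\le b^2$ for $|b|\le1$, Taylor's formula gives
$$\ell(a+b)\le\ell(a)+\ell'(a)b+|\ell'(a)|b^2\qquad(|b|\le1).\tag{3.1}$$

**Definition 1 (Gradient descent)** *Put $q_{t,i}=|\ell'(y_i\Phi(\mathbf W_t;\mathbf x_i))|/n$ and $Q_t=\sum_iq_{t,i}$. The update with step size $\eta>0$ is*
$$\mathbf W_{t+1}=\mathbf W_t+\eta\sum_iq_{t,i}\,y_i\nabla\Phi(\mathbf W_t;\mathbf x_i),$$
*where the $j$-th block of $\nabla\Phi(\mathbf W;\mathbf x)$ is $a_j\mathbb I[\mathbf w_j^\top\mathbf x\ge0]\,\mathbf x/\sqrt m$.*

We measure movement by
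$$l_t=\frac1{\sqrt m}\sum_j\|\mathbf w_{t+1,j}-\mathbf w_{t,j}\|,\qquad \mathfrak D(s,t)=\Big(\sum_j\max_{s\le u\le t}\|\mathbf w_{u,j}-\mathbf w_{s,j}\|^2\Big)^{1/2}.$$
The quantity $\mathfrak D$ is subadditive over consecutive intervals, and $\mathfrak D(s,t)\ge\|\mathbf W_t-\mathbf W_s\|$. Moreover,
$$|\Phi(\mathbf W_{t+1};\mathbf x)-\Phi(\mathbf W_t;\mathbf x)|\le l_t\le\mathfrak D(t,t+1)\le\eta Q_t\le\eta F_S(\mathbf W_t).\tag{3.2}$$

The letters $c,C$ and the symbol $\lesssim$ refer to positive universal constants, which may change between occurrences. In conditions on $m$, the constant $C$ is sufficiently large. We write $\mathbb E_j$ for the average $\frac1m\sum_j$. Throughout, $\delta\in(0,1)$ and $\Lambda=\log(2n/\delta)$.

## 4 Main Results

### 4.1 Optimization Analysis

Let $\operatorname{vol}(\mathbf x_{i_1},\dots,\mathbf x_{i_k})\in[0,1]$ be the $k$-dimensional volume of the parallelepiped spanned by these vectors. The first lemma says that few neurons start near several transversal activation boundaries. For $k=1$, estimates of this kind are standard (Ji and Telgarsky, 2020).

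**Lemma 2** *Under Assumption 2, the following event $E_1$ has probability at least $1-\delta/2$. For all $k\le4$, all $i_1,\dots,i_k\in[n]$ and all $\rho>0$,*
$$\operatorname{vol}(\mathbf x_{i_1},\dots,\mathbf x_{i_k})\;\mathbb E_j\,\mathbb I\Big[\max_{l\le k}|\mathbf w_{1,j}^\top\mathbf x_{i_l}|\le\rho\Big]\le32\,(\rho^k+\Lambda/m).$$

Call an interval $[s,t]$ with integers $s<t$ an *epoch* if $\sum_{u=s}^{t-2}l_u<1$. The epoch is *complete* if also $\sum_{u=s}^{t-1}l_u\ge1$. By Eq. (3.2), within an epoch
$$q_{s,i}/3\le q_{u,i}\le3q_{s,i}\qquad(s\le u<t).\tag{4.1}$$
The following theorem, proved in Section 5.1, needs no separability.

**Theorem 3 (Descent inequality)** *Let Assumptions 1, 2 and the event $E_1$ hold. Let $\zeta\in(0,1]$, $R>0$, $\bar\eta\le1/6$ and*
$$m\ge\max\big\{R^2\zeta^{-3},\ R^2\sqrt{\bar\eta}\,\zeta^{-7/2},\ \Lambda\zeta^{-4}\big\}.$$
*If $[s,t]$ is an epoch with $\eta Q_s\le\bar\eta$ and $\mathfrak D(1,t)\le R$, then*
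$$F_S(\mathbf W_t)-F_S(\mathbf W_s)\le-c\,\frac{\mathfrak D^2(s,t)}{\eta(t-s)}+C\zeta^2Q_s^2\,\eta(t-s)+C\zeta Q_s .$$
*For a complete epoch the last term can be omitted. The step sizes used before time $s$ may be arbitrary.*

**Remark 4 (Idea)** Moving a distance $R$ changes the activation of at most a fraction $p\approx(R^2/m)^{1/3}$ of the neurons on each input. In one step, these changes may cost $p\eta Q_t^2$, whereas a margin $\gamma$ guarantees progress $\gamma^2\eta Q_t^2$. A stepwise argument thus needs $p\lesssim\gamma^2$, which for $R\approx1/\gamma$ means $m\gtrsim\gamma^{-8}$. Theorem 3 shows that for $\bar\eta\le p$ the average cost per step is only $p^2\eta Q_t^2$. Then $p\lesssim\gamma$ suffices, which means $m\gtrsim\gamma^{-5}$.

The reason is that repeated crossings of nearly parallel boundaries alternate in direction and cancel. Neurons near two or three transversal boundaries are handled by merging the steps between two visits to the same intersection. Neurons near four are too rare to matter.

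### 4.2 Generalization Analysis

For a class $\mathcal F$ of functions on the sphere, define the worst-case Rademacher complexity
$$\mathfrak R_n(\mathcal F)=\sup_{\mathbf x_1,\dots,\mathbf x_n}\mathbb E\sup_{f\in\mathcal F}\frac1n\Big|\sum_i\varepsilon_if(\mathbf x_i)\Big|,$$
where the $\varepsilon_i$ are independent uniform signs. The next lemma is proved in Section 5.2.

**Lemma 5** *Let Assumption 2 hold, let $R>0$, and put $\mathcal F_R=\{\Phi(\mathbf W;\cdot):\|\mathbf W-\mathbf W_1\|\le R\}$. Then $\mathfrak R_n(\mathcal F_R)\lesssim R/\sqrt n$. Moreover, let $\psi\ge0$ have a $1$-Lipschitz derivative and satisfy $\psi\le b$ on $[-R,R]$. With probability at least $1-\delta/2$, all $f\in\mathcal F_R$ satisfy*
$$\mathbb E\,\psi(yf(\mathbf x))\lesssim\frac1n\sum_i\psi(y_if(\mathbf x_i))+\frac{R^2\log^3n+b\log(2/\delta)}n .$$

### 4.3 Risk Bounds under NTK Separability

**Assumption 3 (NTK separability)** *For given $\gamma\in(0,1]$ and $B\ge1$, there is $\mathbf W_*$ with $\|\mathbf W_*\|\le1$, $\max_j\|\mathbf w_{*,j}\|\le B/\sqrt m$ and*
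$$y_i\langle\nabla\Phi(\mathbf W_1;\mathbf x_i),\mathbf W_*\rangle\ge\gamma\qquad\text{for all } i\in[n].$$

This is Assumption 4 of Lei et al. (2026) with $\beta=B/\sqrt m$. The standard case, considered there and by Ji and Telgarsky (2020), is $B=1$. We put $\bar B=\min\{B,1/\gamma\}$.

The separator may depend on $S$ and $\mathbf W_1$. The probability statements below mean that, outside an event of probability $\delta$, the conclusion holds whenever Assumption 3 does. All results of this subsection are proved in Section 5.3.

**Lemma 6** *Let Assumptions 1–3 and the event $E_1$ hold. Let $\bar\eta\le1/6$ and*
$$m\ge CR^2\big(\bar B^3\gamma^{-3}+\sqrt{\bar\eta}\,\gamma^{-7/2}\big)+C\Lambda\gamma^{-4}.$$
*Suppose that $s<t$, $\mathfrak D(1,t)\le R$, and $\eta Q_u\le\bar\eta$ for $s\le u<t$. Then, for any step sizes before time $s$,*
$$F_S(\mathbf W_t)+c\,\frac{\mathfrak D^2(s,t)}{\eta(t-s)}+c\gamma^2\eta\sum_{u=s}^{t-1}Q_u^2\le F_S(\mathbf W_s)+\frac12Q_{t-1}.\tag{4.2}$$

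For a fast rate, we need $Q_t$ to be comparable to the training loss.

**Assumption 4 (Exponential type)** *We have $\ell(a)\le3|\ell'(a)|$ whenever $\ell(a)\le2n$.*

The exponential loss satisfies this assumption. So does the shifted logistic loss, for which $\ell/|\ell'|=x/(1-e^{-x})$ with $x=\ell/n\le2$. The ordinary logistic loss does not.

**Theorem 7 (Risk bounds under NTK separability)** *Let Assumptions 1–4 hold. Let $\eta\le1/12$, $T\ge1$, $L=\log(3+\eta T)$ and*
$$m\ge CL^2\Big(\frac{\bar B^3}{\gamma^5}+\frac{\sqrt\eta}{\gamma^{11/2}}\Big)+\frac{C\log(2n/\delta)}{\gamma^4}.\tag{4.3}$$
*With probability at least $1-\delta$, for all $t\le T$,*
$$F_S(\mathbf W_t)\lesssim\frac1{\gamma^2\eta t},\qquad\|\mathbf W_t-\mathbf W_1\|\lesssim\frac L\gamma,$$
$$F(\mathbf W_t)\lesssim\frac1{\gamma^2\eta t}+\frac{L^2\log^3n}{n\gamma^2}+\frac{L\log(2/\delta)}{n\gamma}.$$
*In particular, $F(\mathbf W_T)=\widetilde O(1/(n\gamma^2))$ when $\eta T=n$.*

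A small step size is needed only while the loss is large. We may therefore increase it as the loss falls, as Nacson et al. (2019) do for linear models. Let $t_k$ be the first time at which $F_S(\mathbf W_t)\le2^{-k}$, so that $t_0=1$.

**Corollary 8** *Let Assumptions 1–4 hold and $m\ge C\bar B^3\gamma^{-5}\log^2n+C\Lambda\gamma^{-4}$. Use the step size $2^k\gamma/12$ for $t_k\le t<t_{k+1}$, and stop at $T=t_{\lceil\log_2n\rceil}$. With probability at least $1-\delta$,*
$$T\lesssim\frac{\log n}{\gamma^3}\qquad\text{and}\qquad F(\mathbf W_T)\lesssim\frac{\log^5n}{n\gamma^2}+\frac{\log n\,\log(2/\delta)}{n\gamma}.$$

Without Assumption 4, the descent inequality still gives the following result.

**Theorem 9 (Ordinary logistic loss)** *Let $\ell$ be the logistic loss and let Assumptions 2, 3 hold. Let $\epsilon\in(0,1)$, $\eta\le1/12$, $T=\lceil1/(\eta\gamma^2\epsilon^2)\rceil$ and*
$$m\ge\frac C{\epsilon^2}\Big(\frac{\bar B^3}{\gamma^5}+\frac{\sqrt\eta}{\gamma^{11/2}}\Big)+\frac{C\log(2n/\delta)}{\gamma^4}.$$
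*With probability at least $1-\delta$,*
$$\frac1T\sum_{t=1}^T\operatorname{err}(\mathbf W_t)\lesssim\epsilon+\frac{\log^3n}{n\gamma^2\epsilon^2}+\frac{\log(2/\delta)}n .$$

**Remark 10 (Comparison)** Take $B=1$. Theorem 18 of Lei et al. (2026) bounds the average logistic risk of the iterates by $\widetilde O(1/(n\gamma^2))$ and requires $m\gtrsim\gamma^{-8}\log^8T$. Theorem 7 bounds the same risk at the same rate, for the last iterate. For $\eta\le\gamma/12$ it replaces $\gamma^{-8}\log^8T$ by $\gamma^{-5}\log^2n$. It imposes no further condition on the data, but it changes the training loss.

Theorem 9 keeps the logistic training loss. For $\eta\le\gamma/12$, its width is below $\gamma^{-8}$ whenever $\epsilon\gg\gamma^{3/2}$. It uses $\widetilde O(\gamma^{-2}\epsilon^{-3})$ examples, compared with $\widetilde O(\gamma^{-2}\epsilon^{-1})$ at width $\gamma^{-8}$. Table 1 summarizes the comparison.

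| Work | Training loss | Step size | Width | Guarantee |
|---|---|---|---|---|
| Ji and Telgarsky (2020) | logistic | constant | $\gamma^{-8}$ | error $1/(\sqrt n\gamma^2)$ |
| Lei et al. (2026) | logistic | constant | $\gamma^{-8}$ | risk $1/(n\gamma^2)$ |
| Theorem 7 | exponential type | constant | $\gamma^{-11/2}$ | risk $1/(n\gamma^2)$ |
| Theorem 7, Corollary 8 | exponential type | $\gamma/12$, or doubling | $\gamma^{-5}$ | risk $1/(n\gamma^2)$ |
| Theorem 9 | logistic | $\gamma/12$ | $\gamma^{-5}\epsilon^{-2}$ | error $\epsilon+1/(n\gamma^2\epsilon^2)$ |

Table 1: High-probability bounds for the network of Section 3 with $B=1$, up to logarithmic factors.

## 5 Proofs

### 5.1 Proofs on Optimization

**Proof of Lemma 2** Condition on $S$ and fix a $k$-tuple with volume $v>0$. The Gaussian vector $(\mathbf w_{1,j}^\top\mathbf x_{i_l})_{l\le k}$ has density at most $(2\pi)^{-k/2}/v$. It therefore lies in $[-\rho,\rho]^k$ with probability at most $\rho^k/v$.

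For integers $p\ge0$, define $\rho_p$ by $\rho_p^k/v=2^p\Lambda/m$. The number $X$ of indices $j\le m/2$ counted at radius $\rho_p$ is binomial with mean at most $2^{p-1}\Lambda$. Chernoff's bound, $\Pr(X\ge a)\le2^{-a}$ for $a\ge6\,\mathbb EX$, gives $\Pr(X\ge8\cdot2^p\Lambda)\le\exp(-5\cdot2^p\Lambda)$. The sum over $p$ and over at most $4n^4$ tuples is at most $8n^4e^{-5\Lambda}\le\delta/2$.

Outside these events, given $\rho$, take the least $p$ with $\rho\le\rho_p$. The fraction of neurons counted is at most $16\cdot2^p\Lambda/m\le16\max\{\Lambda/m,2\rho^k/v\}$. Multiplying by $v\le1$ finishes the proof. ∎

We next study a single neuron. Fix weights $\mu_i\ge0$ with $\sum_i\mu_i\le1$. Let $b_{u,i}$ be coefficients with $|b_{u,i}|\le\mu_i$ whose signs do not depend on $u$. Consider
$$\mathbf v_{u+1}=\mathbf v_u+\mathbf g_u,\qquad\mathbf g_u=\sum_ib_{u,i}\,\mathbb I[\mathbf x_i^\top\mathbf v_u\ge0]\,\mathbf x_i,\tag{5.1}$$
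so that $\|\mathbf g_u\|\le1$. For an interval $I=[s,t]$ with integers $s<t$, let $|I|=t-s$ and $\Delta_I=\mathbf v_t-\mathbf v_s$, and let $\operatorname{diam}(I)$ be the diameter of $\{\mathbf v_s,\dots,\mathbf v_t\}$. Define the *gain* and the *variation* by
$$G(I)=\sum_{u=s}^{t-1}\sum_ib_{u,i}\big(\sigma(\mathbf x_i^\top\mathbf v_{u+1})-\sigma(\mathbf x_i^\top\mathbf v_u)\big),\qquad V(I)=\sum_{u=s}^{t-2}\sum_i|b_{u+1,i}-b_{u,i}|.$$
Let $A(I)$ be the set of indices $i$ for which $\mathbb I[\mathbf x_i^\top\mathbf v_u\ge0]$ is not constant over $s\le u\le t$, and put
$$D_k(I)=\sum_{i_1,\dots,i_k\in A(I)}\mu_{i_1}\cdots\mu_{i_k}\operatorname{vol}(\mathbf x_{i_1},\dots,\mathbf x_{i_k})\le1 .$$
Over consecutive intervals, $G$ is additive and $V$ is superadditive. Each $D_k$ is monotone under inclusion.

**Lemma 11** *For every interval $I$,*
$$G(I)\ge\frac{\|\Delta_I\|^2}{|I|}-\sum_{i\in A(I)}\mu_i|\mathbf x_i^\top\Delta_I|-2V(I)\operatorname{diam}(I).$$
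*In particular, every step in $I$ satisfies*
$$G([u,u+1])\ge\|\mathbf g_u\|^2-D_1(I)\|\mathbf g_u\|.\tag{5.2}$$

**Proof** Let $\bar b_i$ be the average of $b_{u,i}$ over $s\le u<t$. Put $\sigma_{u,i}=\sigma(\mathbf x_i^\top\mathbf v_u)-\sigma(\mathbf x_i^\top\mathbf v_s)$, so that $|\sigma_{u,i}|\le\operatorname{diam}(I)$. Summation by parts gives
$$G(I)=\sum_ib_{t-1,i}\sigma_{t,i}-\sum_{u=s+1}^{t-1}\sum_i(b_{u,i}-b_{u-1,i})\sigma_{u,i}\ge\sum_i\bar b_i\sigma_{t,i}-2V(I)\operatorname{diam}(I).$$
We have $\sigma_{t,i}=\lambda_i\mathbf x_i^\top\Delta_I$ for some $\lambda_i\in[0,1]$. Since $b_{u,i}$ has a fixed sign, averaging Eq. (5.1) gives $\Delta_I/|I|=\sum_i\bar b_i\lambda_i'\mathbf x_i$ with $\lambda'_i\in[0,1]$. Hence
$$\sum_i\bar b_i\sigma_{t,i}-\frac{\|\Delta_I\|^2}{|I|}=\sum_i\bar b_i(\lambda_i-\lambda_i')\,\mathbf x_i^\top\Delta_I .$$
For $i\notin A(I)$ we can take $\lambda_i=\lambda_i'$, and the claim follows. ∎

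The next lemma captures the cancellation when the boundaries crossed are nearly parallel.

**Lemma 12** *If $\theta>0$ and $D_2(I)\le\theta^2$, then*
$$G(I)\ge\theta\|\Delta_I\|-122\,\theta^2|I|-72D_1(I)\big(D_1(I)+V(I)\big).$$

**Proof** Write $D=D_1(I)$ and $A=A(I)$. If $D\le\theta$, Eq. (5.2) bounds the gain of each step below by $\theta\|\mathbf g_u\|-\theta^2$, and we are done.

Let $D>\theta$. By averaging in the definition of $D_2$, there is $\boldsymbol\xi\in\{\mathbf x_i:i\in A\}$ such that
$$\tau:=\sum_{i\in A}\mu_i\|\mathbf x_i^\perp\|\le\theta^2/D\le\theta,$$
where $\perp$ denotes the component orthogonal to $\boldsymbol\xi$. Put $\alpha_i=\boldsymbol\xi^\top\mathbf x_i$.

Cut $I$ greedily into maximal consecutive intervals of variation at most $D$. There are at most $1+V(I)/D$ of them. It thus suffices to prove, for each such interval $J=[s,t]$, that
$$G(J)\ge\theta\|\Delta_J\|-122\,\theta^2|J|-72D^2.\tag{5.3}$$

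Interpolate $\mathbf v_u$ linearly to real times $u$. Put
$$z(u)=\boldsymbol\xi^\top\mathbf v_u,\qquad o_i(u)=(\mathbf x_i^\perp)^\top\mathbf v_u,\qquad\Pi=\sum_{u=s}^{t-1}\|\mathbf g_u^\perp\|.$$
The total variation of $o_i$ on $J$ is at most $\|\mathbf x_i^\perp\|\Pi$. For a level $z\in\mathbb R$ and $u\in[s,t)$, define
$$\phi(z,u)=\sum_{i\in A}b_{\lfloor u\rfloor,i}\,\alpha_i\,\mathbb I[\alpha_iz+o_i(u)\ge0]+\sum_{i\notin A}b_{\lfloor u\rfloor,i}\,\alpha_i\,\mathbb I[\mathbf x_i^\top\mathbf v_s\ge0].$$
Write each increment of $\sigma$ as an integral, and split the velocity into its components along and orthogonal to $\boldsymbol\xi$. Only indices in $A$ change activation, so
$$G(J)\ge\int_s^t\phi(z(u),u)\,\dot z(u)\,du+\sum_{u=s}^{t-1}\|\mathbf g_u^\perp\|^2-\tau\Pi.\tag{5.4}$$

For an integer $u$, let $\beta_u=\sum_{i\in A([u,u+1])}\mu_i|\alpha_i|\le D$. During step $u$ we have $\dot z=\boldsymbol\xi^\top\mathbf g_u$, and the value of $\phi$ along the path satisfies $|\phi-\dot z|\le\beta_u$. Call the step *bad* if $\beta_u>\theta$ and $|\dot z|\le2\beta_u$. Let $Z$ be the set of levels visited during bad steps, and let $|Z|$ be its Lebesgue measure.

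*The measure of $Z$.* Enclose the levels of each bad step in an interval of length $2\beta_u>2\theta$. By Vitali's covering lemma, some disjoint subfamily has total length at least $|Z|/3$.

Suppose that a selected step changes the activation of an index $i$ with $\alpha_i\ne0$. Its interval then meets the range of $-o_i/\alpha_i$, which is an interval of length at most $\|\mathbf x_i^\perp\|\Pi/|\alpha_i|$. By disjointness, this happens for at most $2+\|\mathbf x_i^\perp\|\Pi/(2\theta|\alpha_i|)$ selected steps. Therefore
$$|Z|\le6\sum_{u\text{ selected}}\beta_u\le12D+\frac{3\tau\Pi}\theta,\qquad\text{and so}\qquad D|Z|\le12D^2+3\theta\Pi.\tag{5.5}$$

*Levels outside $Z$.* In a step that is not bad, $\phi\dot z\ge|\dot z|(|\dot z|-\beta_u)\ge\theta|\dot z|-\theta^2$. Hence the times with $z(u)\notin Z$ contribute at least
$$\theta\big(|z(t)-z(s)|-|Z|\big)-\theta^2|J|$$
to the integral in Eq. (5.4).

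*Levels in $Z$.* By a change of variables, the remaining times contribute
$$\int_Z\ \sum_{u:\,z(u)=z}\operatorname{sign}(\dot z(u))\,\phi(z,u)\,dz .$$
For all but finitely many $z$, the signs in this sum alternate. One of its terms comes from a bad step, where $|\phi|\le3D$. Let $\operatorname{Var}(z)$ be the total variation of $\phi(z,\cdot)$. Pairing consecutive terms shows that the sum is at least $-3D-2\operatorname{Var}(z)$.

If $k_i(z)$ counts the switches of $\mathbb I[\alpha_iz+o_i(\cdot)\ge0]$, then
$$\operatorname{Var}(z)\le V(J)+\sum_{i\in A}\mu_i|\alpha_i|k_i(z),\qquad\int_{\mathbb R}|\alpha_i|k_i(z)\,dz\le\|\mathbf x_i^\perp\|\Pi .$$
Since $V(J)\le D$, the levels in $Z$ contribute at least $-5D|Z|-2\tau\Pi$.

Insert both contributions into Eq. (5.4), and use $\tau\le\theta<D$ and Eq. (5.5). This gives
$$G(J)\ge\theta|z(t)-z(s)|+\sum_u\|\mathbf g_u^\perp\|^2-21\theta\Pi-\theta^2|J|-72D^2 .$$
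Finally, $\sum_u\|\mathbf g_u^\perp\|^2\ge22\theta\Pi-121\theta^2|J|$ and $\|\Delta_J\|\le|z(t)-z(s)|+\Pi$. This proves Eq. (5.3). ∎

We now allow more transversal directions. Given $I$ and $\theta>0$, put
$$N_k=1+D_k(I)/\theta^k,\qquad M_1=N_1,\qquad M_k=N_1N_k^{3/2}M_{k-1}.$$
These numbers do not increase when $I$ shrinks or $\theta$ grows.

**Lemma 13** *For $k\in\{1,2,3\}$ there is a universal constant $C_k\ge1$ such that $D_{k+1}(I)\le\theta^{k+1}$ implies*
$$G(I)\ge\theta\|\Delta_I\|-C_k\theta^2|I|-C_kM_k\big(\theta+V(I)\big).$$

**Proof** The case $k=1$ follows from Lemma 12, because $D_1\le\min\{1,\theta N_1\}$. Let $k\in\{2,3\}$ and assume the claim for $k-1$. Quantities without an argument refer to $I$ and $\theta$. Put
$$r=3C_{k-1}M_{k-1},\qquad r'=25\,rN_1N_k^{3/2}=75\,C_{k-1}M_k .$$

Cut $I$ into *blocks*, ending a block as soon as $\mathbf v_u$ is at distance at least $r'$ from its position at the start of the block. Cut each block into *pieces* in the same way, with $r$ in place of $r'$. Blocks have diameter at most $3r'$, and pieces have diameter at most $3r$.

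Call a piece $P$ *light* if $D_k(P)\le(3\theta)^k$, and *heavy* otherwise. For a light piece, the induction hypothesis at $3\theta$ gives
$$G(P)\ge2\theta\|\Delta_P\|+\theta\big(\|\Delta_P\|-r\big)-9C_{k-1}\theta^2|P|-rV(P).\tag{5.6}$$
The second term is nonnegative unless $P$ is the last piece of its block.

*Tuples.* Give each $\iota=(i_1,\dots,i_k)\in A(I)^k$ the mass $\nu(\iota)=\mu_{i_1}\cdots\mu_{i_k}\operatorname{vol}(\mathbf x_{i_1},\dots,\mathbf x_{i_k})$, and ignore tuples of mass zero. For a given $\iota$, write $\mathbf x_i=\sum_l\alpha_{i,l}\mathbf x_{i_l}+\mathbf x_i^\perp$, with $\mathbf x_i^\perp$ orthogonal to the tuple. Set
$$\tau(\iota)=\sum_{i\in A(I)}\mu_i\|\mathbf x_i^\perp\|,\qquad\kappa(\iota)=\sum_{i\in A(I)}\mu_i\sum_l|\alpha_{i,l}| .$$
Appending $\mathbf x_i$ to the tuple multiplies its volume by $\|\mathbf x_i^\perp\|$. Replacing $\mathbf x_{i_l}$ by $\mathbf x_i$ multiplies it by at least $|\alpha_{i,l}|$. Hence
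$$\sum_\iota\nu(\iota)\tau(\iota)=D_{k+1}\le\theta^{k+1},\qquad\sum_\iota\nu(\iota)\kappa(\iota)\le kD_1D_k\le3D_1N_k\theta^k .$$
Discard the tuples with $\tau>\theta$ or $\kappa>D_1N_k$. By Markov's inequality, their mass is at most $4\theta^k$. Divide the remaining tuples into two classes:

- those with $\kappa\le D_1\sqrt{N_k}$, which have total mass at most $N_k\theta^k$;
- the others, which have total mass at most $3\sqrt{N_k}\,\theta^k$.

For a heavy piece $P$, the set $A(P)^k$ has mass above $9\theta^k$. Its intersection with one of the two classes therefore has mass at least $\theta^k$. Fix such an intersection and call it $\mathcal T(P)$.

*Merging.* Scan the pieces of a block $I'$ from left to right. On reaching a heavy piece $P$, find the last piece $P'$ of the block for which $A(P')^k$ contains a tuple $\iota\in\mathcal T(P)$. Possibly $P'=P$. Merge the pieces from $P$ to $P'$ into one interval $J$, and resume the scan after $P'$.

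By the choice of $P'$, the sets $\mathcal T(P)$ of different merged intervals are disjoint. So at most $N_k$ merged intervals use the first class, and at most $3\sqrt{N_k}$ use the second. Their values of $\kappa(\iota)$ sum to at most $4D_1N_k^{3/2}\le4\theta N_1N_k^{3/2}$.

Each index $i_l$ of $\iota$ changes activation both in $P$ and in $P'$. Thus $|\mathbf x_{i_l}^\top\mathbf v_u|\le3r$ at both ends of $J$, and
$$\sum_{i\in A(J)}\mu_i|\mathbf x_i^\top\Delta_J|\le\theta\|\Delta_J\|+6r\kappa(\iota).$$
Since $\|\Delta_J\|^2/|J|\ge3\theta\|\Delta_J\|-\frac94\theta^2|J|$, Lemma 11 yields
$$G(J)\ge2\theta\|\Delta_J\|-\tfrac94\theta^2|J|-6r\kappa(\iota)-6r'V(J).\tag{5.7}$$

*Summation.* Sum Eq. (5.6) over the unmerged pieces of $I'$, all of which are light, and Eq. (5.7) over its merged intervals. As $\theta r+24\theta rN_1N_k^{3/2}\le\theta r'$, we obtain
$$G(I')\ge\theta\|\Delta_{I'}\|+\theta\big(\|\Delta_{I'}\|-r'\big)-9C_{k-1}\theta^2|I'|-6r'V(I').$$
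The second term is nonnegative except for the last block. Summing over the blocks proves the claim with $C_k=450\,C_{k-1}$. ∎

**Lemma 14** *Let $I=[s,t]$ satisfy $V(I)\le1$ and $D_4(I)\le\theta^4$, where $\theta>0$. Let $k$ be the least element of $\{1,2,3\}$ with $D_{k+1}(I)\le\theta^{k+1}$. Put $K=D_1(I)$ if $k=1$, and $K=M_k$ otherwise. Then $r=\max_{s\le u\le t}\|\mathbf v_u-\mathbf v_s\|$ satisfies*
$$G(I)\ge c\,r^2/|I|-C\big(\theta^2|I|+K\big).$$

**Proof** Let $\theta'=\max\{\theta,r/(2C'|I|)\}$, where $C'=\max\{122,C_2,C_3\}$. If $k\ge2$, then $\theta^2<D_2\le1$. Since $r\le|I|$, in that case $\theta'\le1$.

Split $I$ at a time where $r$ is attained. Apply Lemma 12 (if $k=1$) or Lemma 13 (if $k\ge2$) with $\theta'$ to each nonempty part. This gives $G(I)\ge\theta'r-C'\theta'^2|I|-CK$. By the choice of $\theta'$, the first two terms together are at least $r^2/(4C'|I|)-C'\theta^2|I|$. ∎

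**Proof of Theorem 3** *Step 1: reduction to single neurons.* Let $I=[s,t]$, $h=3\eta Q_s\le1/2$ and $\mu_i=q_{s,i}/Q_s$. For each $j$, the vectors $\mathbf v_u=\sqrt m\,\mathbf w_{u,j}/h$ follow Eq. (5.1) on $I$ with
$$b_{u,i}=a_jy_iq_{u,i}/(3Q_s).$$
Eq. (4.1) gives $|b_{u,i}|\le\mu_i$. The Lipschitz property of $\log|\ell'|$ gives $|b_{u+1,i}-b_{u,i}|\le\mu_il_u$ for $s\le u\le t-2$, so $V(I)\le1$. We mark the quantities of neuron $j$ on $I$ by a subscript $j$.

Put $\rho_j=\max_{u\le t}\|\mathbf w_{u,j}-\mathbf w_{1,j}\|$ and $\omega=R/(\zeta\sqrt m)$. The hypotheses give
$$\mathbb E_j\rho_j^2\le\omega^2\zeta^2,\qquad\omega^2\le\zeta,\qquad h\omega^4\le3\zeta^3,\qquad\Lambda/m\le\zeta^4.$$
If $i\in A_j$, then $|\mathbf w_{1,j}^\top\mathbf x_i|\le\rho_j$. The event $E_1$ therefore implies
$$\mathbb E_j\big[D_{k,j}\,\mathbb I[\rho_j\le\rho]\big]\le64\rho^k\qquad(\rho\ge\zeta,\ k\le4).\tag{5.8}$$
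Together with Markov's inequality, this shows $\mathbb E_jD_{1,j}\le64\zeta+\omega^2\le65\zeta$.

*Step 2: choice of $\theta_j$.* If $\rho_j\le\zeta$, let $\theta_j=\max\{\zeta,D_{2,j}^{1/2},D_{4,j}^{1/4}\}$. By Eq. (5.8) and Jensen's inequality, these neurons contribute $O(\zeta^2)$ to $\mathbb E_j\theta_j^2$. They have $k=1$ in Lemma 14.

Group the other neurons by the number $p\in\{2,4,8,\dots\}$ for which $p\zeta/2<\rho_j\le p\zeta$. The fractions $f_p$ of neurons in these groups satisfy $\sum_pf_pp^2\le4\omega^2$. In group $p$, let $Y_p=\max\{1,\omega^2p^4\}$ and
$$\theta_j=\max\Big\{\frac{p\zeta}\omega,\ \Big(\frac{D_{2,j}}{p^3}\Big)^{1/2},\ \Big(\frac{D_{3,j}}{Y_p}\Big)^{1/3},\ D_{4,j}^{1/4}\Big\}.$$
The fourth entry can exceed the first only if $p\le\omega/\zeta$. By Eq. (5.8) and Hölder's inequality, the four entries contribute to $\mathbb E_j\theta_j^2$ at most constant multiples of
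$$\sum_p\frac{f_pp^2\zeta^2}{\omega^2},\qquad\sum_p\frac{\zeta^2}p,\qquad\sum_p\frac{f_p^{1/3}p^2\zeta^2}{Y_p^{2/3}},\qquad\sum_{p\le\omega/\zeta}f_p^{1/2}p^2\zeta^2 .$$
The first two sums are $O(\zeta^2)$. Since $f_p\le4\omega^2/p^2$, the third is at most $C\zeta^2\sum_p\min\{\omega p^2,(\omega p^2)^{-1}\}^{2/3}\lesssim\zeta^2$. The fourth is at most $C\omega^2\zeta\le C\zeta^2$. Hence
$$\mathbb E_j\theta_j^2\lesssim\zeta^2.\tag{5.9}$$

*Step 3: the costs $K_j$.* Consider a neuron of group $p$ with $k\ge2$ in Lemma 14. Then $\theta_j^2<D_{2,j}\le1$, so
$$N_1\le2/\theta_j,\qquad N_2\le2D_{2,j}/\theta_j^2\le2\min\{p^3,\theta_j^{-2}\}.$$

If $k=2$, then $K_j=N_1^2N_2^{3/2}\lesssim p^{3/2}\theta_j^{-4}D_{2,j}$. Use $\theta_j\ge p\zeta/\omega$ and Eq. (5.8). These neurons contribute at most $C\sum_p\omega^4\zeta^{-2}p^{-1/2}\lesssim\omega^4\zeta^{-2}$ to $\mathbb E_jK_j$.

If $k=3$, then $\theta_j^3<D_{3,j}\le Y_p\theta_j^3$. This forces $\omega p^2>1$, and
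$$K_j=N_1^3(N_2N_3)^{3/2}\lesssim\omega p^2\,\theta_j^{-9}D_{3,j}.$$
These neurons contribute at most $C\sum_{p^2>1/\omega}\omega^{10}\zeta^{-6}p^{-4}\lesssim\omega^{12}\zeta^{-6}\le\omega^4\zeta^{-2}$.

Adding the neurons with $k=1$, for which $K_j=D_{1,j}$, we get
$$\mathbb E_jK_j\lesssim\zeta+\omega^4\zeta^{-2}\lesssim\zeta/h.\tag{5.10}$$

*Step 4: descent.* By Lemma 14 and Eqs. (5.9), (5.10), there are numbers $H_j\ge0$ with
$$G_j+H_j\ge c\,r_j^2/|I|,\qquad\mathbb E_jH_j\lesssim\zeta^2|I|+\zeta/h .$$
Let $\Gamma=\mathbb E_j(G_j+H_j)$. Since $\mathfrak D^2(s,t)=h^2\mathbb E_jr_j^2$, we have $h^2\Gamma\ge c\,\mathfrak D^2(s,t)/|I|$.

Put $X_j=(\sum_u\|\mathbf g_{u,j}\|^2)^{1/2}$ and $X=\mathbb E_jX_j$. Summing Eq. (5.2) gives $X_j^2\le G_j+D_{1,j}\sqrt{|I|}\,X_j$. Hence $X_j\le\sqrt{G_j+H_j}+D_{1,j}\sqrt{|I|}$, and
$$X\le\sqrt\Gamma+65\zeta\sqrt{|I|}.\tag{5.11}$$
As $l_u=h\,\mathbb E_j\|\mathbf g_{u,j}\|$, Minkowski's inequality gives $\sum_ul_u^2\le h^2X^2$.

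Apply Eq. (3.1) to every example and every step, which Eq. (3.2) permits. The first-order terms sum to $-3Q_sh\,\mathbb E_jG_j$. The second-order terms sum to at most $3Q_s\sum_ul_u^2$. Using $3Q_sh=h^2/\eta$, $h\le1/2$ and $X^2\le\frac32\Gamma+C\zeta^2|I|$, we obtain
$$\frac\eta{h^2}\big(F_S(\mathbf W_t)-F_S(\mathbf W_s)\big)\le-\mathbb E_jG_j+hX^2\le-\frac\Gamma4+C\zeta^2|I|+\frac{C\zeta}h .$$
Multiplying by $h^2/\eta$ gives the stated inequality.

If the epoch is complete, then $1\le\sum_ul_u\le h\sqrt{|I|}\,X$. By Eq. (5.11), $\zeta/h\le\zeta\sqrt{|I|\Gamma}+65\zeta^2|I|$. The term $C\zeta/h$ is then at most $\Gamma/8+O(\zeta^2|I|)$, and the other two terms absorb it. ∎

### 5.2 Proofs on Generalization

We use two published results.

**Lemma 15 (Ledoux and Talagrand, 1991, Theorem 4.12)** *Let $\varphi_i$ be $1$-Lipschitz with $\varphi_i(0)=0$, let $\Psi:\mathbb R_+\to\mathbb R_+$ be convex and increasing, and let $U\subset\mathbb R^n$ be bounded. Then*
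$$\mathbb E\,\Psi\Big(\frac12\sup_{u\in U}\Big|\sum_i\varepsilon_i\varphi_i(u_i)\Big|\Big)\le\mathbb E\,\Psi\Big(\sup_{u\in U}\Big|\sum_i\varepsilon_iu_i\Big|\Big).$$

**Lemma 16 (Srebro et al., 2010, Theorem 1, with the AM–GM inequality)** *Let $\psi\ge0$ have a $1$-Lipschitz derivative, and suppose $\psi(yf(\mathbf x))\le b$ for all $f\in\mathcal F$ and all $(\mathbf x,y)$. With probability at least $1-\delta/2$, all $f\in\mathcal F$ satisfy*
$$\mathbb E\,\psi(yf(\mathbf x))\lesssim\frac1n\sum_i\psi(y_if(\mathbf x_i))+\mathfrak R_n^2(\mathcal F)\log^3n+\frac{b\log(2/\delta)}n .$$

**Proof of Lemma 5** Fix $\mathbf W_1$ and unit vectors $\mathbf x_1,\dots,\mathbf x_n$. For $k\ge0$, put $r_k=2^kR/\sqrt m$ and
$$Z_j(\mathbf u)=\sum_i\varepsilon_i\big(\sigma((\mathbf w_{1,j}+\mathbf u)^\top\mathbf x_i)-\sigma(\mathbf w_{1,j}^\top\mathbf x_i)\big),\qquad U_{j,k}=\frac1{r_k}\sup_{\|\mathbf u\|\le r_k}|Z_j(\mathbf u)| .$$
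Lemma 15 gives $\mathbb EU_{j,k}^4\le16\,\mathbb E\|\sum_i\varepsilon_i\mathbf x_i\|^4\le48n^2$. Treating the ball $\|\mathbf u\|\le r_0$ and the shells $r_{k-1}<\|\mathbf u\|\le r_k$ separately, we find
$$\sup_{\mathbf u}\Big(|Z_j(\mathbf u)|-\frac{\sqrt n}{r_0}\|\mathbf u\|^2\Big)\le r_0U_{j,0}+\sum_{k\ge1}r_k\big(U_{j,k}-2^{k-2}\sqrt n\big)_+ .$$
Since $(U-a)_+\le U^4/a^3$, the right-hand side has expectation at most $Cr_0\sqrt n$. Summing over $j$ and using $\Phi(\mathbf W_1;\cdot)=0$ gives
$$n\,\mathfrak R_n(\mathcal F_R)\le\frac1{\sqrt m}\Big(\frac{\sqrt n\,R^2}{r_0}+Cmr_0\sqrt n\Big)\lesssim R\sqrt n .$$
Every $f\in\mathcal F_R$ satisfies $|f|\le R$, and $\mathcal F_R$ does not depend on $S$. The second claim follows from Lemma 16, applied conditionally on $\mathbf W_1$. ∎

### 5.3 Proofs on NTK Separability

**Proof of Lemma 6** Fix $u\le t$ and $i\in[n]$. Let $p$ be the fraction of neurons whose activation on $\mathbf x_i$ differs between $\mathbf W_u$ and $\mathbf W_1$. By the event $E_1$ and Markov's inequality, for every $\rho>0$,
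$$p\le32(\rho+\Lambda/m)+R^2/(m\rho^2).$$
With $\rho=\gamma/(512\bar B)$, the condition on $m$ gives $p\le\gamma/(4\bar B)$. The two norm bounds on $\mathbf W_*$ then imply
$$\big|\langle\nabla\Phi(\mathbf W_u;\mathbf x_i)-\nabla\Phi(\mathbf W_1;\mathbf x_i),\mathbf W_*\rangle\big|\le\min\{Bp,\sqrt p\}\le\gamma/2 .$$
Consequently, $\langle\mathbf W_{u+1}-\mathbf W_u,\mathbf W_*\rangle\ge\gamma\eta Q_u/2$ for $s\le u<t$.

Cut $[s,t]$ greedily into epochs, all complete except possibly the last. On an epoch $[s',t']$, the preceding bound and Eq. (4.1) give $\mathfrak D(s',t')\ge\gamma\eta(t'-s')Q_{s'}/6$. Hence
$$\mathcal E:=\frac{\mathfrak D^2(s',t')}{\eta(t'-s')}\ge\frac{\gamma^2}{36}Q_{s'}^2\,\eta(t'-s')\ge\frac{\gamma^2\eta}{324}\sum_{u=s'}^{t'-1}Q_u^2 .\tag{5.12}$$

Apply Theorem 3 with $\zeta$ a sufficiently small universal multiple of $\gamma$. By Eq. (5.12), its second term is at most half the absolute value of its first. Its last term occurs only in the final epoch, where it is at most $Q_{t-1}/2$ by Eq. (4.1). Summing over the epochs gives
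$$F_S(\mathbf W_t)+c\sum_{\text{epochs}}\mathcal E\le F_S(\mathbf W_s)+Q_{t-1}/2 .$$
Subadditivity of $\mathfrak D$ and the Cauchy–Schwarz inequality show that $\sum\mathcal E\ge\mathfrak D^2(s,t)/(\eta(t-s))$. Averaging this bound with the sum of Eq. (5.12) proves Eq. (4.2). ∎

**Proof of Theorem 7** Work on $E_1$ and write $F_t=F_S(\mathbf W_t)$. Let $R=C'L/\gamma$ with $C'$ large. By Eq. (4.3), the width condition of Lemma 6 holds with this $R$ and $\bar\eta=2\eta$. We prove by induction on $t\le T$ that, whenever $t_k<t\le t_{k+1}$,
$$F_t\le2^{1-k},\qquad\eta(t-t_k)\le C_02^k/\gamma^2,\qquad\mathfrak D(t_k,t)\le C_0/\gamma.\tag{5.13}$$
Here $C_0$ depends only on the constant $c$ in Eq. (4.2).

Assume Eq. (5.13) at all earlier times. Then $Q_u\le F_u\le2$ for $u<t$. Since $\log\ell$ is $1$-Lipschitz, Eq. (3.2) gives
$$1/F_{u+1}\le e^{\eta F_u}/F_u\le1/F_u+2\eta .$$
So $2^k\le1/F_{t_k}\le2+2\eta T$, and $k+1\lesssim L$. For $C'$ large enough, it follows that
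$$\mathfrak D(1,t)\le\mathfrak D(1,t-1)+1\le(k+1)C_0/\gamma+1\le R .$$

For $t_k\le u<t$ we have $2^{-k-1}<F_u\le2^{1-k}$. Each individual loss is then at most $2n$, so Assumption 4 gives $Q_u\ge F_u/3\ge2^{-k}/6$. Eq. (4.2) with $s=t_k$ yields
$$F_t+c\,\frac{\mathfrak D^2(t_k,t)}{\eta(t-t_k)}+\frac c{36}\,\gamma^2\eta(t-t_k)\,4^{-k}\le2^{1-k}.$$
The first and third terms give the first two bounds in Eq. (5.13). The second term then gives the last bound, and the induction is complete.

Summing the second bound in Eq. (5.13) over the levels $0,\dots,k$ gives $\eta(t-1)\le C_02^{k+1}/\gamma^2$. Hence $F_t\le4C_0/(\gamma^2\eta(t-1))$ for $t\ge2$, and the case $t=1$ is trivial. We have also shown that $\|\mathbf W_t-\mathbf W_1\|\le R$.

Finally, let $\psi(a)=\log(1+e^{-a})$. For $a\ge0$ we have $\ell(a)\ge\ell(0)e^{-a}\ge\psi(a)/2$. For $a<0$, convexity and Assumption 4 give $\ell(a)\ge\ell(0)(1+|a|/3)\ge\psi(a)/6$. The empirical logistic risk of $\mathbf W_t$ is therefore at most $6F_t$. Lemma 5 with $b=1+R$ and a union bound with Lemma 2 complete the proof. ∎

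**Proof of Corollary 8** Repeat the induction for $t\le T$, with $R=C'\gamma^{-1}\log n$ and with $\eta=2^k\gamma/12$ in Eq. (5.13). The stopping rule now gives $k+1\lesssim\log n$ directly. The step size is constant on $[t_k,t_{k+1}]$, and there $\eta Q_u\le\gamma/6$. So Lemma 6 applies with $\bar\eta=\gamma/6$.

The second bound in Eq. (5.13) becomes $t-t_k\le12C_0\gamma^{-3}$, which bounds $T$. At the stopping time, $F_S(\mathbf W_T)\le1/n$ and $\|\mathbf W_T-\mathbf W_1\|\le R$. Lemma 5 gives the risk bound as before. ∎

**Proof of Theorem 9** Work on $E_1$. For the logistic loss $Q_u\le1$, so we may use Lemma 6 with $\bar\eta=\eta$ and $R=C'/(\gamma\epsilon)$.

Let $2\le t\le T+1$ and suppose that $\mathfrak D(1,t-1)\le R-1$. Then $\mathfrak D(1,t)\le R$, and Eq. (4.2) with $s=1$ gives
$$c\,\frac{\mathfrak D^2(1,t)}{\eta(t-1)}+c\gamma^2\eta\sum_{u<t}Q_u^2\le2 .$$
Since $\eta T\le2/(\gamma\epsilon)^2$, this implies $\mathfrak D(1,t)\le R-1$ for large $C'$. By induction the display holds at $t=T+1$, and the Cauchy–Schwarz inequality gives $\frac1T\sum_{t\le T}Q_t\lesssim\epsilon$.

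Apply Lemma 5 to $\psi(a)=|\ell'(a)|=1/(1+e^a)$ with $b=1$. The empirical mean of $\psi$ at $\mathbf W_t$ is $Q_t$, and $\operatorname{err}(\mathbf W_t)\le2\,\mathbb E\,\psi(y\Phi(\mathbf W_t;\mathbf x))$. Averaging over $t$ and taking a union bound with Lemma 2 completes the proof. ∎

## 6 Conclusions

We proved a descent inequality for gradient descent on shallow ReLU networks that does not require an accurate linearization. With a training loss of exponential type, it reduces the width sufficient for risk $\widetilde O(1/(n\gamma^2))$ on NTK-separable data from $\widetilde O(\gamma^{-8})$ to $\widetilde O(\gamma^{-5})$. With the ordinary logistic loss, it gives the same reduction for any fixed test error.

We have not shown that the exponent $5$ is optimal, and we do not know whether the term $\sqrt\eta\,\gamma^{-11/2}$ is necessary. The argument also uses the fact that the activation boundaries of a neuron are fixed hyperplanes, so an extension to deep networks would need further ideas.
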